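# A Short Proof of the Optimal Convergence Rates in Nonparametric Regression with Fractional Time Series Errors

Claude

*Autonomous unpublished manuscript*

Suppose that a trend $g$ with $k$ bounded derivatives is observed at $n$ equidistant points, and that the errors form a linear process with iid innovations and spectral density $f(\lambda)\sim c_f|\lambda|^{-\alpha}$ at the origin, where $c_f>0$ and $-1<\alpha<1$. Feng and Beran found that, under regularity conditions on the innovation density, the optimal rate for estimating $g^{(\nu)}$ at a point ($\nu<k$) is $n^{-r_\nu}$ with $r_\nu=(1-\alpha)(k-\nu)/(2k+1-\alpha)$. We give a short, self-contained proof of this theorem. The lower bound uses a test function made of low frequencies only. Such a function corresponds to an explicit shift of the innovations, and Bessel's inequality bounds the size of this shift. One calculation covers long memory, short memory and antipersistence, at interior and boundary points, and the error process need not be invertible.

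*Keywords:* Minimax rate, nonparametric regression, long memory, antipersistence, band-limited function.

## 1 Introduction

Let the observations follow the regression model

$$Y_t=g(t/n)+\xi_t,\qquad t=1,\dots,n, \tag{1.1}$$

where $g:[0,1]\to\mathbb R$ is smooth and $\xi_t$ is a stationary linear process whose spectral density satisfies

$$f(\lambda)\sim c_f|\lambda|^{-\alpha}\quad(\lambda\to0),\qquad c_f>0,\quad -1<\alpha<1. \tag{1.2}$$

The cases $\alpha>0$, $\alpha=0$ and $\alpha<0$ are called long memory, short memory and antipersistence. The problem is to find the best rate at which $g^{(\nu)}(x_0)$ can be estimated, uniformly over all $g$ whose derivatives up to order $k>\nu$ obey a given bound.

Stone (1980) solved this problem for independent errors. Hall and Hart (1990) solved it for $\nu=0$ and Gaussian errors with short or long memory. Feng and Beran (2007) obtained the rate $n^{-r_\nu}$, with

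$$r_\nu=\frac{(1-\alpha)(k-\nu)}{2k+1-\alpha},$$

for all $\alpha\in(-1,1)$ and all innovation densities satisfying Stone's regularity conditions. For fractional Gaussian noise, Schmidt-Hieber (2014) used spectral methods to study the related question of asymptotic equivalence.

Feng and Beran start from a compactly supported bump and pass to the innovations through likelihoods of doubly infinite vectors. They then have to bound a quadratic form in the autocovariances of the inverse process. This takes three separate arguments, and the one for long memory depends on cancellation between the autocovariances. For the upper bound they refer to Beran and Feng (2002).

The purpose of this paper is to show that a different test function makes most of this work unnecessary. We use an average of cosines with frequencies in a shrinking interval $[0,1/m]$, where (1.2) describes the spectrum. Dividing each frequency component by the transfer function gives the corresponding shift of the innovations. Its squared length is controlled by the elementary integral $\int_0^{1/m}\lambda^\alpha d\lambda$, and the pigeonhole principle finishes the proof. No inverse process, autocovariance asymptotics, infinite matrices or case distinctions in $\alpha$ occur. We also prove the upper bound directly. Beyond basic analysis and probability, the only result quoted is Pinsker's inequality.

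The ingredients have precedents. The reduction to a shift of the innovations with bounded $\ell^2$ norm is the idea of Feng and Beran (2007), and the use of several alternatives to obtain error probabilities near one goes back to Stone (1980). Band-limited test functions, in the form of Meyer wavelets, appear in lower bounds for Gaussian deconvolution problems (Pensky and Sapatinas, 2009, and, with long memory, Benhaddou et al., 2014). Division by a transfer function on a frequency band is how deconvolution kernels are built (Stefanski and Carroll, 1990; Butucea and Tsybakov, 2004, equation (3)). The contribution here is the short proof obtained by combining these devices.

Section 2 introduces the estimator and the errors, and section 3 states the theorems. Two lemmas are formulated in section 4. The lemmas and theorems are proved in the appendix.

## 2 The estimator and the errors

### 2.1 Local polynomial estimation

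Fix integers $0\le\nu<k$, a point $x_0\in[0,1]$ and a number $B>0$. Write $\mathcal C^k(B)$ for the set of $k$ times differentiable functions on $[0,1]$ with $|g^{(j)}(x)|\le B$ for all $x$ and $j=0,\dots,k$. Throughout, put

$$h=n^{-(1-\alpha)/(2k+1-\alpha)},\qquad m=nh=n^{2k/(2k+1-\alpha)}.$$

Then $h\le1\le m$, $h\to0$, $m\to\infty$, and

$$m^{1-\alpha}h^{2k}=1,\qquad h^{k-\nu}=n^{-r_\nu}. \tag{2.1}$$

Let $K$ be a symmetric probability density of bounded variation that vanishes outside $[-1,1]$, for example the uniform or the Epanechnikov kernel. Set $u_t=(t/n-x_0)/h$ and $U(u)=(1,u,\dots,u^{k-1})'$. The local polynomial estimator of degree $k-1$ is

$$\hat g^{(\nu)}(x_0)=\nu!\,h^{-\nu}\hat\beta_\nu,\quad\text{where }\hat\beta=(\hat\beta_0,\dots,\hat\beta_{k-1})'\text{ minimizes }\sum_{t=1}^nK(u_t)\{Y_t-U(u_t)'\beta\}^2. \tag{2.2}$$

### 2.2 The linear error process

Let $\varepsilon=(\varepsilon_t)_{t\in\mathbb Z}$ be iid with mean zero and variance $\sigma^2\in(0,\infty)$, and let

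$$\xi_t=\sum_{j\in\mathbb Z}a_j\varepsilon_{t-j},\qquad a_j\in\mathbb R,\quad\sum_ja_j^2<\infty. \tag{2.3}$$

Sums over $\mathbb Z$ are limits of symmetric partial sums. The series (2.3) converges in mean square and almost surely, because its terms are independent and centred with summable variances. Feng and Beran assume in addition that the process is causal and invertible. Neither property is needed here.

The transfer function $A(\lambda)=\sum_ja_je^{-ij\lambda}$ is defined as a limit in $L^2(-\pi,\pi)$, and $f=\sigma^2|A|^2/(2\pi)$ almost everywhere. By (1.2) there is a $\lambda_0\in(0,\pi)$ with

$$\tfrac12c_f|\lambda|^{-\alpha}\le f(\lambda)\le2c_f|\lambda|^{-\alpha}\qquad(0<|\lambda|\le\lambda_0). \tag{2.4}$$

The left inequality will give the lower bound, and the right one the upper bound.

## 3 The optimal rate

### 3.1 The condition on the innovations

For the lower bound we assume that $\varepsilon_t$ has a positive density $p$ and that, for some $\kappa,\tau_0>0$,

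$$\int p(z)\log\frac{p(z)}{p(z-\tau)}\,dz\le\kappa\tau^2\qquad(|\tau|\le\tau_0). \tag{3.1}$$

This is a standard condition in regression with iid errors (Tsybakov, 2009, section 2.5).

It follows from the regularity conditions of Feng and Beran. To see this, let $l(z,\tau)=\log p(z-\tau)$, and let primes denote derivatives in $\tau$. Their conditions include $\int l'(z,0)p(z)\,dz=0$ and $|l''(z,\tau)|\le M(z)$ for $|\tau|\le\tau_0$, where $\int Mp<\infty$. Taylor's formula gives

$$l(z,0)-l(z,\tau)\le-\tau\,l'(z,0)+\tfrac12\tau^2M(z).$$

Integrating against $p$ yields (3.1) with $\kappa=\frac12\int Mp$.

### 3.2 The lower bound

Write $P_g$ and $E_g$ for probability and expectation in model (1.1).

**Theorem 1** *Assume (1.1), (1.2), (2.3) and (3.1). For $0\le\nu<k$, $B>0$ and $x_0\in[0,1]$,*

$$\lim_{c\downarrow0}\ \liminf_{n\to\infty}\ \inf_T\ \sup_{g\in\mathcal C^k(B)}P_g\big(|T-g^{(\nu)}(x_0)|>cn^{-r_\nu}\big)=1, \tag{3.2}$$

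*where $T$ ranges over all measurable functions of $(Y_1,\dots,Y_n)$. In particular, $n^{-r_\nu}$ is a lower bound to the convergence rate.*

**Remark 1.** Theorem 1 of Feng and Beran (2007) asserts, for interior $x_0$, that the lower limit in (3.2) is positive for small $c$. The boundary points and the limit one are the subject of their Remarks 3 and 4, and the limit one is stated there without proof.

**Remark 2.** Nothing is required of $1/f$ away from the origin. For example, the non-invertible process $\xi_t=\varepsilon_t+\varepsilon_{t-1}$, for which $1/f$ is not integrable, is covered with $\alpha=0$.

### 3.3 Achievability of the bound

**Theorem 2** *Assume (1.1), (1.2) and (2.3). For $0\le\nu<k$, $B>0$, $x_0\in[0,1]$ and a kernel as in section 2.1, the estimator (2.2) satisfies*

$$\sup_{g\in\mathcal C^k(B)}E_g\{\hat g^{(\nu)}(x_0)-g^{(\nu)}(x_0)\}^2=O(n^{-2r_\nu}), \tag{3.3}$$

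*and therefore*

$$\lim_{c\to\infty}\ \limsup_{n\to\infty}\ \sup_{g\in\mathcal C^k(B)}P_g\big(|\hat g^{(\nu)}(x_0)-g^{(\nu)}(x_0)|>cn^{-r_\nu}\big)=0. \tag{3.4}$$

*If (3.1) also holds, then $n^{-r_\nu}$ is an achievable lower bound, that is, the optimal convergence rate for estimating $g^{(\nu)}(x_0)$.*

**Remark 3.** Optimality of the rate requires only one estimator with property (3.4), so the bounded variation of $K$ does not restrict that conclusion. The two theorems above thus contain Theorems 1 and 2 of Feng and Beran (2007).

## 4 Auxiliary results

### 4.1 A low-frequency test function

Let $n$ be so large that $1/m\le\lambda_0$. Define a function $G$ on $[0,1]$ and a real sequence $\eta=(\eta_t)_{t\in\mathbb Z}$ by

$$G(x)=mh^k\int_0^{1/m}\cos\{\lambda(nx-nx_0)-\nu\pi/2\}\,d\lambda, \tag{4.1}$$

$$\eta_t=mh^k\,\mathrm{Re}\int_0^{1/m}\frac{e^{i\{\lambda(t-nx_0)-\nu\pi/2\}}}{A(\lambda)}\,d\lambda. \tag{4.2}$$

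By (2.4) and $\alpha>-1$ we have $1/A\in L^2(0,1/m)$, so $\eta_t$ is well defined. Let $\|\cdot\|$ denote the norm of $\ell^2(\mathbb Z)$.

**Lemma 1** *Under (1.2) and (2.3),*

*(a) $G\in\mathcal C^k(1)$ and $G^{(\nu)}(x_0)=n^{-r_\nu}/(\nu+1)$;*

*(b) $\sum_ja_j\eta_{t-j}=G(t/n)$ for $t=1,\dots,n$;*

*(c) $\|\eta\|\le L$, where $L^2=2\sigma^2/\{c_f(1+\alpha)\}$.*

Thus adding $G$ to the trend has the same effect on the data as shifting the innovations by a sequence whose norm is bounded in $n$.

### 4.2 Shifts of an iid sequence

The second lemma is a standard quantitative form of the fact that small square summable shifts are hard to detect (compare Shepp, 1965).

**Lemma 2** *Under (3.1), for every real sequence $v$ with $\|v\|\le\tau_0$ and every measurable set $D\subset\mathbb R^{\mathbb Z}$,*

$$|P(\varepsilon+v\in D)-P(\varepsilon\in D)|\le\sqrt\kappa\,\|v\|. \tag{4.3}$$

## Appendix: Proofs

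**Proof of Lemma 1.** (a) Differentiating (4.1) $j\le k$ times multiplies the integrand by $(n\lambda)^j$ and advances the phase by $j\pi/2$. Hence

$$|G^{(j)}(x)|\le mh^k\int_0^{1/m}(n\lambda)^j\,d\lambda=\frac{h^{k-j}}{j+1}\le1.$$

For $j=\nu$ and $x=x_0$ the cosine equals one, so $G^{(\nu)}(x_0)=h^{k-\nu}/(\nu+1)$. Now use (2.1).

(b) Put $A_J(\lambda)=\sum_{|j|\le J}a_je^{-ij\lambda}$. Since the $a_j$ are real,

$$\sum_{|j|\le J}a_j\eta_{t-j}=mh^k\,\mathrm{Re}\int_0^{1/m}e^{i\{\lambda(t-nx_0)-\nu\pi/2\}}\,\frac{A_J(\lambda)}{A(\lambda)}\,d\lambda.$$

As $J\to\infty$, we have $A_J\to A$ in $L^2$, so $A_J/A\to1$ in $L^1(0,1/m)$ by the Cauchy–Schwarz inequality. The right side therefore tends to $G(t/n)$.

(c) Apply Bessel's inequality, $\sum_t|\int_{-\pi}^\pi H(\lambda)e^{it\lambda}d\lambda|^2\le2\pi\int_{-\pi}^\pi|H|^2$, to the integrals in (4.2). With (2.4) and (2.1), this gives

$$\|\eta\|^2\le\sigma^2m^2h^{2k}\int_0^{1/m}\frac{d\lambda}{f(\lambda)}\le\frac{2\sigma^2}{c_f}\,m^2h^{2k}\int_0^{1/m}\lambda^\alpha\,d\lambda=L^2m^{1-\alpha}h^{2k}=L^2.\qquad\diamond$$

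**Proof of Lemma 2.** Pinsker's inequality states that $|P(D)-Q(D)|^2\le\frac12\int\log(dP/dQ)\,dP$ for probability measures $P\ll Q$ and all events $D$ (Tsybakov, 2009, Lemma 2.5). The integral is additive over independent coordinates. For the laws of $\varepsilon$ and $\varepsilon+v$ on any finite set of coordinates, it is thus at most $\kappa\|v\|^2$, by (3.1). This proves (4.3) for the algebra of sets that depend on finitely many coordinates. The sets satisfying (4.3) form a monotone class, so (4.3) holds on the whole product $\sigma$-algebra. $\diamond$

**Proof of Theorem 1.** Fix an integer $N\ge\max(1/B,L/\tau_0)$ and a number $0<c<1/(2kN^2)$. Let $n$ be as in section 4.1, and consider the $N$ trends

$$\theta G,\qquad\theta\in\{1/N^2,2/N^2,\dots,N/N^2\}.$$

Since $\theta\le1/N$, they belong to $\mathcal C^k(B)$ by Lemma 1(a). By Lemma 1(b), the observations under the trend $\theta G$ are almost surely

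$$Y_t=\sum_ja_j(\varepsilon_{t-j}+\theta\eta_{t-j}),\qquad t=1,\dots,n.$$

So the measurable map that sends $\varepsilon$ to the data under the trend $0$ sends $\varepsilon+\theta\eta$ to the data under the trend $\theta G$. By Lemma 1(c), $\|\theta\eta\|\le L/N\le\tau_0$. Lemma 2 then shows that every event $D$ determined by the data satisfies

$$P_{\theta G}(D)\le P_0(D)+\sqrt\kappa\,L/N. \tag{A.1}$$

Let $T$ be any estimator. By Lemma 1(a), the $N$ values $\theta G^{(\nu)}(x_0)$ are at least $n^{-r_\nu}/(kN^2)>2cn^{-r_\nu}$ apart. The $N$ events

$$D_\theta=\{|T-\theta G^{(\nu)}(x_0)|\le cn^{-r_\nu}\}$$

are therefore disjoint, and one of them has $P_0(D_\theta)\le1/N$. For this $\theta$, (A.1) gives

$$P_{\theta G}\big(|T-\theta G^{(\nu)}(x_0)|>cn^{-r_\nu}\big)\ge1-\frac{1+\sqrt\kappa\,L}{N}.$$

The bound does not depend on $T$ or $n$. Since $N$ can be taken arbitrarily large, (3.2) follows. $\diamond$

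**Proof of Theorem 2.** We follow the usual analysis of the normal equations (see Tsybakov, 2009, section 1.6, for independent errors) and handle the dependence by summation by parts. All $O$-terms are uniform in $g\in\mathcal C^k(B)$.

The indices $t\in\{1,\dots,n\}$ with $|u_t|\le1$ form a block $\{s,\dots,s'\}$ of at most $3m$ consecutive integers. Put $\beta_j=h^jg^{(j)}(x_0)/j!$ for $0\le j<k$. On this block, Taylor's formula gives $g(t/n)=U(u_t)'\beta+R_t$ with $|R_t|\le Bh^k$. The normal equations of (2.2) become

$$S_n(\hat\beta-\beta)=\frac1m\sum_{t=s}^{s'}w_t(R_t+\xi_t),\qquad w_t=K(u_t)U(u_t),\qquad S_n=\frac1m\sum_{t=s}^{s'}w_tU(u_t)'. \tag{A.2}$$

The $u_t$ have spacing $1/m$ and $K$ is Riemann integrable, so $S_n\to\int_IK(u)U(u)U(u)'du$. Here $I=[-1,1]$ for interior $x_0$, $I=[0,1]$ for $x_0=0$ and $I=[-1,0]$ for $x_0=1$. The limit is positive definite, because $\int_IK\ge\frac12$ and a nonzero polynomial has finitely many zeros. Thus $S_n^{-1}$ exists for large $n$ and is $O(1)$.

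The terms $R_t$ contribute $O(h^k)$ to the right side of the normal equations. For the errors, use $|\sum_{t=1}^qe^{it\lambda}|\le\min(q,\pi/|\lambda|)$ on $[-\pi,\pi]$. Splitting the spectral integral at $|\lambda|=\lambda_0$ and applying (2.4), we get for all $q\ge1$

$$E\Big(\sum_{t=1}^q\xi_t\Big)^2\le4c_f\int_0^\infty\min(q,\pi/\lambda)^2\lambda^{-\alpha}d\lambda+\frac{\pi^2}{\lambda_0^2}E\xi_0^2\le Cq^{1+\alpha}, \tag{A.3}$$

with $C$ independent of $q$. Indeed, the integral equals $q^{1+\alpha}\int_0^\infty\min(1,\pi/y)^2y^{-\alpha}dy$, which is finite for $|\alpha|<1$, and $q^{1+\alpha}\ge1$.

With $Z_t=\xi_s+\dots+\xi_t$, summation by parts gives

$$\sum_{t=s}^{s'}w_t\xi_t=w_{s'}Z_{s'}+\sum_{t=s}^{s'-1}(w_t-w_{t+1})Z_t.$$

Since $KU$ has bounded variation, $|w_{s'}|+\sum_t|w_t-w_{t+1}|=O(1)$. By (A.3) and stationarity, the $Z_t$ have $L^2$ norm at most $\sqrt C\,(3m)^{(1+\alpha)/2}$. The triangle inequality and (2.1) now show that the errors contribute $O(m^{(\alpha-1)/2})=O(h^k)$ in $L^2$ norm to the right side of the normal equations.

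Hence $E_g|\hat\beta-\beta|^2=O(h^{2k})$. As $\hat g^{(\nu)}(x_0)-g^{(\nu)}(x_0)=\nu!\,h^{-\nu}(\hat\beta_\nu-\beta_\nu)$ and $h^{k-\nu}=n^{-r_\nu}$, this proves (3.3). Markov's inequality gives (3.4), and under (3.1) Theorem 1 supplies the matching lower bound. $\diamond$
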